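# Narrow Equivariant Deep Learning: Near-Optimal Width and Depth for Graph and Sheaf Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Maruyama proved that local order-equivariant neural networks (OENNs) are universal by giving every site a copy of the whole input. On $n$ sites this costs hidden width of order $n$. We show how much of that memory is needed. (i) For every finite group and every strongly connected communication graph, a site needs room only for its input, its output, and one irreducible representation of its stabilizer. This bound is attained up to an additive $4$ on an infinite family of examples. (ii) On a connected undirected graph with vertex expansion $h$, with bounded fibers and stabilizers, one architecture of width $O(\log^5 n)$ and depth $O(h^{-1}\log^2 n)$ serves every target and every accuracy. (iii) For faithful actions and nonzero fibers, universality forces width times depth to be at least $1/(2h)$. With bounded fibers and stabilizers, the least product of width and depth is therefore $1/h$ up to polylogarithmic factors, on every such graph. The main tool is a Kolmogorov-type approximation theorem for equivariant circuits of nearly linear size.

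## 1. Introduction

**Motivation.** A message-passing network has two communication resources: the dimension $w$ of the state at a site, and the number $L$ of exchanges between sites. A universal approximation theorem (UAT) is more informative when it says how large they must be. For $n$ sites and a communication graph of diameter $D$, broadcasting the input gives $wL$ of order $nD$. We ask for the true cost on a given graph with a given symmetry group.

**Background and context.** OENNs were introduced by Maruyama (2026) as a common setting for graph and sheaf networks. Theorem 3.3 of that paper proves that unrestricted OENNs are dense in the continuous equivariant maps. Its Theorem 3.5 obtains density with $D$ local layers, using *pair-states*: each site stores one slot for every source site. The depth $D$ is optimal, but the width is the dimension of the entire input.

**Contributions.** We strengthen both theorems.

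1. We prove density with hidden dimension at most $\dim V_q+\dim W_q+b_q$ at each site $q$. Here $V_q$ and $W_q$ are the input and output fibers, and $b_q$ is the largest dimension of a real irreducible representation of the stabilizer of $q$. The term $b_q$ cannot be improved by more than an additive constant in general (Theorem 3.3).
2. We construct a universal architecture whose depth and affine layers do not depend on the target or the accuracy. For bounded fibers and stabilizers its width is polylogarithmic, whatever the size of the group (Theorem 3.4(i)).
3. We prove a lower bound that matches this construction up to polylogarithmic factors, graph by graph. The governing parameter is vertex expansion (Theorem 3.4(ii)).

**Relation to prior work.** Universality by group averaging appears in Yarotsky (2022) and Ravanbakhsh (2020). Pacini et al. (2026) describe the closure of deep equivariant networks with unboundedly many channels. Siegel et al. (2026) and Gonon et al. (2026) study approximation rates, which are complementary to our question.

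The closest narrow equivariant result is that of Li, Lin and Shen (2022). They use a constant number of ReLU channels for translations of a periodic grid, in $L^p$ and with unbounded depth. Our pointwise nonlinearities are MLPs, as in any OENN, but we treat all finite groups and the uniform norm. The closest work on depth versus width is that of Loukas (2020). He proves universality at unbounded width and lower bounds on $wL$ for finite-precision states on worst-case graphs, and he asks for bounds beyond the worst case. Theorem 3.4 gives such bounds for uniform approximation with real states. It also quantifies the bottleneck effect of Alon and Yahav (2021) and the benefit of expanders advocated by Deac et al. (2022). We know of no earlier uniform UAT with polylogarithmic width and polylogarithmic depth, even for the trivial group on an expander.

The proofs borrow several ideas.

- Theorem 3.3(i) uses the register scheme of Kidger and Lyons (2020). Part (ii) adapts the observation of Maron et al. (2019) that small hidden representations can force extra symmetry.
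- Staggered grids and the packing of a grid cell into one number come from Kolmogorov (1957).
- Majority restoration along an expander comes from von Neumann (1956) and Pippenger (1985). Lemma A.3 is a form of the theorem of Alon and Roichman (1994).
- Lemma A.4 follows expander codes (Sipser and Spielman, 1996) and the wide trail argument (Daemen and Rijmen, 2001). Repeatedly halving the support of a residual is familiar from sparse recovery (Gilbert et al., 2006).
- The routing uses random intermediate destinations (Valiant and Brebner, 1981) and random delays (Leighton, Maggs and Rao, 1994).
- Borsuk–Ulam bounds for continuous encodings appear in DeVore et al. (1989) and Wagstaff et al. (2022).

**Organization.** Section 2 fixes the model. Section 3 states the results, and Section 4 applies them. Appendix A develops sparse equivariant circuits. Appendix B proves the statements of the main text.

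## 2. Local Order-Equivariant Neural Networks

### 2.1 Bundles and layers

We follow the setting of Maruyama (2026). A finite group $G$ acts by order automorphisms on a poset $P$ with $n\ge2$ elements, called *sites*. The stabilizer of $q$ is $G_q$. Vector spaces are real and finite-dimensional, logarithms have base $2$, and $[k]=\{1,\dots,k\}$. The activation $\sigma$ is continuous and not a polynomial. Constants in $O(\cdot)$ are absolute.

**Definition 2.1 (Bundle).** A *bundle* is a representation $E=\bigoplus_{p\in P}E_p$ of $G$ with $gE_p=E_{gp}$ for all $g$ and $p$. The spaces $E_p$ are its *fibers*.

Fix an input bundle $X=\bigoplus_pV_p$ and an output bundle $Y=\bigoplus_qW_q$. For compact invariant $K\subset X$, let $C_G(K,Y)$ be the space of continuous equivariant maps $K\to Y$, with the uniform norm.

Let $R\subseteq P\times P$ be an invariant relation containing the diagonal. The *communication graph* $\Gamma_R$ has an arc $p\to q$ when $(q,p)\in R$. The choice $R=P\times P$ imposes no locality. The relation $R_{\mathrm{cov}}$ consists of the diagonal and the cover pairs of $P$ in both directions.

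**Definition 2.2 (Layers).** An *$R$-local affine layer* is an equivariant affine map between bundles whose output at $q$ depends only on the sites $p$ with $(q,p)\in R$. A *pointwise map* is a continuous equivariant map of the form $z\mapsto(\psi_q(z_q))_q$. It is a *pointwise Reynolds layer* if, for one site $q$ in each orbit,
$$\psi_q(u)=\frac1{|G_q|}\sum_{g\in G_q}g^{-1}\Psi_q(gu),$$
where $\Psi_q$ is an MLP with activation $\sigma$.

### 2.2 Width, depth, and expansion

**Definition 2.3 (Local networks).** An *$R$-local network* is a composition $X\to Y$ of $R$-local affine layers and pointwise maps. It is an *$R$-local OENN* if its pointwise maps are Reynolds layers. Its *width* is the largest dimension of a fiber that occurs. Its *depth* is the number of affine layers that pass information between distinct sites.

A pair $(w,L)$ is *universal* if the $R$-local OENNs of width at most $w$ and depth at most $L$ are dense in $C_G(K,Y)$ for every compact invariant $K$.

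**Intuition.** Width measures what a site retains between layers. Computation inside the MLPs is not counted. These are the measures used in Theorem 3.5 of Maruyama (2026), which shows that $(w,D)$ is universal for $w=\max(\dim X,\max_q\dim W_q)$. Every $R$-local OENN belongs to the pair-state class of that paper. Conversely, merging the slots at each site turns a pair-state network into an $R$-local network, so our lower bounds apply to that class too.

**Definition 2.4 (Parameters).** Let $b_q$ be the largest dimension of a real irreducible representation of $G_q$. Put
$$\nu=\max_p\max(1,\dim V_p,\dim W_p),\qquad \kappa=\nu\max_p|G_p|.$$
Suppose that $R$ is symmetric and $\Gamma_R$ is connected. Let $\partial A$ be the set of sites outside $A$ with a neighbor in $A$. The *vertex expansion* is
$$h=\min_{0<|A|\le n/2}\frac{|\partial A|}{|A|}.$$
It satisfies $2/n\le h\le2$.

**Placements.** A *placement* of a finite $G$-set $\Omega$ is an equivariant map $\varpi:\Omega\to P$. It makes $\mathbb R^\Omega$ a bundle with fibers $\mathbb R^{\varpi^{-1}(p)}$. Its *load* is $\max_p|\varpi^{-1}(p)|$. We say that $\varpi'$ *follows* $\varpi$ if $(\varpi'(\omega),\varpi(\omega))\in R$ for all $\omega$. In that case the identity of $\mathbb R^\Omega$ is an $R$-local affine layer from the bundle of $\varpi$ to the bundle of $\varpi'$.

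## 3. Equivariant Universal Approximation with Small Width

### 3.1 Preparatory lemmas

**Lemma 3.1 (Replacing pointwise maps).** On any compact set, an $R$-local network is a uniform limit of $R$-local OENNs with the same bundles and the same affine layers.

**Lemma 3.2 (Equivariant routing).** Let $R$ be symmetric and $\Gamma_R$ connected. Let $G$ act freely on a finite set $\Omega$, and let $\varpi,\varpi'$ be placements of $\Omega$ of load at most $k$. Then there is a sequence of $O(h^{-1}\log n)$ placements from $\varpi$ to $\varpi'$, each following the previous one and each of load $O(k+\kappa\log n)$.

### 3.2 Narrow universal approximation

**Theorem 3.3 (Narrow OENN UAT).**

(i) *Universality.* Let $\Gamma_R$ be strongly connected, and let $K\subset X$ be compact and invariant. The $R$-local OENNs all of whose bundles $E$ satisfy
$$\dim E_q\le\dim V_q+\dim W_q+b_q\qquad(q\in P)$$
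are dense in $C_G(K,Y)$.

(ii) *Sharpness.* For every $b=2^e+1$ with $e\ge2$, there is a transitive action with $b_q=b$ and scalar input and output fibers for which networks of width less than $b-2$ are not dense in $C_G([0,1]^P,Y)$. This holds even for $R=P\times P$ and unbounded depth.

In the examples of (ii), the least width that gives density lies between $b-2$ and $b+2$. Part (i) contains the density assertions of Theorems 3.3 and 3.5 of Maruyama (2026), under the same hypotheses. For scalar features and a free action, it lowers the width from $n$ to $3$.

### 3.3 Expansion-sharp local universality

The depth in Theorem 3.3 depends on the target and the accuracy. Our main result removes this dependence.

**Theorem 3.4 (Expansion-sharp local UAT).** Let $R$ be symmetric and $\Gamma_R$ connected.

(i) *Universality.* There is an absolute constant $C$ such that $(w,L)$ is universal for
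$$w=C\kappa\log^5(\kappa n),\qquad L=\frac{C\log^2(\kappa n)}{h}.$$
The bundles and affine layers can be fixed in advance. Only the MLPs depend on $K$, the target, and the accuracy. If $R=P\times P$, depth $3\lceil\log(\kappa n)\rceil$ suffices.

(ii) *Lower bound.* Suppose that $G$ acts faithfully on $P$ and that all fibers $V_p,W_p$ are nonzero. Then every universal pair satisfies
$$wL\ge\frac1{2h}.$$

**Corollary 3.5 (The cost of universality).** Under the hypotheses of Theorem 3.4(ii),
$$\frac1{2h}\le\min\{wL:(w,L)\text{ is universal}\}\le\frac{C^2\kappa\log^7(\kappa n)}{h}.$$

We add three remarks on scope. First, the bounds are asymptotic, and we have not optimized the constants or the powers of the logarithm.

Second, the gain occurs when stabilizers are small relative to $n$. For very large stabilizers, the pair-state width can be smaller than ours. Some polynomial dependence on $\kappa$ is unavoidable, since the examples of Theorem 3.3(ii) need width of order $\kappa^{1/3}$, which there has order $\sqrt n$.

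Third, the MLPs grow as the error decreases, but they need not be wide. Suppose $\sigma$ is continuously differentiable at some point, with nonzero derivative there. Then MLPs $\mathbb R^a\to\mathbb R^{a'}$ with $a+a'+2$ neurons per layer are dense on compact sets (Kidger and Lyons, 2020). Each MLP above can therefore be taken to have at most $2w+2$ neurons per layer.

## 4. Examples: Graphs and Sheaves

### 4.1 Fixed graphs

Regard the vertices of a connected graph as an antichain, and let $R$ be adjacency together with the diagonal. Take scalar features and any group of automorphisms with stabilizers of bounded order. Examples are the trivial group and a group acting on one of its Cayley graphs. The table gives orders of magnitude, with polylogarithmic factors omitted in the last column.

| Graph | Diameter $D$ | Pair-state $wL$ | Least $wL$ |
|---|---|---|---|
| Cycle | $n$ | $n^2$ | $n$ |
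| Square grid or torus | $\sqrt n$ | $n^{3/2}$ | $\sqrt n$ |
| Bounded-degree expander | $\log n$ | $n\log n$ | $1$ |
| Complete graph | $1$ | $n$ | $1$ |
| Star | $1$ | $n$ | $n$ |

The star shows that width of order $n$ can be necessary at depth $D$. On homogeneous graphs, however, a small increase in depth allows an exponential reduction in width.

**Corollary 4.1 (Vertex-transitive graphs).** Let $R$ be symmetric, and let $\Gamma_R$ be connected and vertex-transitive, with diameter $D$. Then width $O(\kappa\log^5(\kappa n))$ and depth $O(D\log^2(\kappa n))$ are universal. The group $G$ itself need not be transitive.

### 4.2 Sheaves on triangulated surfaces

The stalks of a cellular sheaf with a compatible $G$-action form a bundle over the face poset. Orientation signs and other stabilizer actions are allowed.

**Corollary 4.2 (Two extra channels on a surface).** Let $P$ be the face poset of a connected closed triangulated surface. Let $G$ be any group of its simplicial automorphisms, and let $X,Y$ be any bundles. Then the $R_{\mathrm{cov}}$-local OENNs with
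$$\dim E_q\le\dim V_q+\dim W_q+2$$
are dense in $C_G(K,Y)$ for every compact invariant $K$.

The bound does not depend on the number of cells, the vertex degrees, or the genus.

## 5. Conclusion

Local equivariant universality does not require each site to store the whole input. With unrestricted depth, one irreducible representation of the stabilizer is enough working memory. With depth fixed in advance and bounded fibers and stabilizers, the cost is the reciprocal of the vertex expansion, up to polylogarithmic factors. We leave open the exact logarithmic factors, the full trade-off at larger widths, and a directed analogue of Theorem 3.4.

## Impact Statement

These are mathematical results on the expressive power of network architectures. We foresee no specific societal risk arising from them.

## Appendix A. Sparse Equivariant Circuits

In this appendix, $G$ acts freely on a set $S$ of $m\ge2$ *nodes*, and $t=\lceil\log m\rceil$. The action on $(\mathbb R^k)^S$ is $(gz)_{gv}=z_v$. Vectors carry the maximum norm. Medians of vectors are coordinatewise. If more than half of an odd number of vectors lie within $\eta$ of $y$, then so does their median.

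### A.1 Circuit basics

**Definition A.1 (Circuit).** A *shuffle* is a permutation of $S$ that commutes with $G$. A *circuit with $c$ channels* is a map $\mathbb R^S\to\mathbb R^S$ that keeps at most $c$ numbers at each node and is composed of the following operations.

- A *gate* replaces each $z_v$ by $\psi_v(z_v)$, where $\psi_v$ is continuous and $\psi_{gv}=\psi_v$.
- A *round* replaces each $z_{v,i}$ by $z_{\theta_iv,i}$, where $\theta_1,\dots,\theta_c$ are shuffles.

The shuffles used in the rounds form the *wiring*.

**Theorem A.2 (Sparse equivariant superposition).** There is a wiring with $O(\log^5m)$ channels and $3t$ rounds such that the circuits with this wiring are dense in $C_G(K,\mathbb R^S)$ for every compact invariant $K\subset\mathbb R^S$.

Kolmogorov's formula, applied to $m$ inputs and $m$ outputs, uses order $m^2$ connections. Theorem A.2 uses $O(m\log^6m)$.

The proof has two stages. We first arrange that, for each input, three quarters of the nodes can decode the entire target vector from a few numbers. We then reduce the number of failing nodes to half the number of coordinates in which the target is not small. Applying this to successive residuals removes all large errors.

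### A.2 An expander and a linear code

**Lemma A.3 (Equivariant expander).** There are an odd integer $d=O(\log m)$ and shuffles $\pi_1,\dots,\pi_d$ such that the operator $(\mathsf Ay)_v=\frac1d\sum_iy_{\pi_iv}$ has the following properties. Here $U,U'\subseteq S$ are any sets of size at most $m/4$.

- (E1) $\langle1_U,\mathsf A1_{U'}\rangle\le\frac38\sqrt{|U||U'|}$.
- (E2) At most $|U|/4$ nodes $v$ have $\pi_iv\in U$ for more than half of the indices $i$.
- (E3) Every entry of $\mathsf A^t$ is at least $1/(2m)$.

*Proof.* Since the action is free, every bijection between two systems of orbit representatives extends to a shuffle. The group of shuffles is therefore transitive on $S$. So the matrix $\Pi$ of a uniformly random shuffle has mean $\mathsf J$, the matrix with all entries $1/m$. Also $\|\Pi-\mathsf J\|_{2\to2}\le1$.

For $d$ independent mean-zero $m\times m$ matrices $Z_i$ of norm at most $1$, the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives
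$$\Pr\Big[\big\|\textstyle\sum_iZ_i\big\|_{2\to2}\ge s\Big]\le2m\exp\Big(-\frac{s^2/2}{d+s/3}\Big).$$
For $s=d/8$ this is at most $2me^{-d/134}$. Hence some choice with odd $d=O(\log m)$ has $\|\mathsf A-\mathsf J\|_{2\to2}\le1/8$.

Now $\langle1_U,\mathsf A1_{U'}\rangle\le|U||U'|/m+\frac18\sqrt{|U||U'|}$, which gives (E1). The vector $(\mathsf A-\mathsf J)1_U$ has squared Euclidean norm at most $|U|/64$ and is at least $1/4$ at each node counted in (E2), which gives (E2). Finally, $\mathsf A^t-\mathsf J=(\mathsf A-\mathsf J)^t$ has norm at most $8^{-t}\le1/(2m)$, which gives (E3). ∎

Fix these shuffles. A *step* replaces the numbers at each node $v$ by a continuous function of the numbers at $v,\pi_1v,\dots,\pi_dv$, using the same function at $v$ and $gv$. If each node holds at most $k$ numbers, a step takes one round and $(d+1)k$ channels. Its wiring depends only on $k$ and the $\pi_i$.

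**Lemma A.4 (Equivariant erasure code).** Let $\ell=d(t+1)$. There are an equivariant linear map $z:\mathbb R^S\to(\mathbb R^\ell)^S$, computed in $t$ steps with $\ell$ numbers per node, and a number $C_0>0$ such that
$$\|x\|\le C_0\max_{u\in U}\|z_u(x)\|$$
for all $x\in\mathbb R^S$ and all $U\subseteq S$ with $|U|\ge3m/4$.

*Proof.* Let $\mathsf C=(1/(i+j))_{i,j\in[d]}$. Every square submatrix of this Cauchy matrix is invertible. Thus, if $y$ has $a\ge1$ nonzero entries, $\mathsf Cy$ has fewer than $a$ zero entries. Writing $\operatorname{wt}$ for the number of nonzero entries, we get
$$\operatorname{wt}(y)+\operatorname{wt}(\mathsf Cy)>d\qquad(y\ne0).\tag{1}$$
Define vectors in $\mathbb R^d$ by
$$z^0_v=(x_v,\dots,x_v),\qquad z^{j+1}_v=\mathsf C\,\big(z^j_{\pi_1v,1},\dots,z^j_{\pi_dv,d}\big)^\top,$$
and put $z_v=(z^0_v,\dots,z^t_v)$.

Let $x\ne0$, let $U_j=\{v:z^j_v\ne0\}$, and let $s_j=|U_j|^{1/2}$. Suppose that $|U_j|\le m/4$ for all $j$. Each entry of $z^j$ feeds exactly one node at level $j+1$. If the entry is nonzero, that node lies in $U_{j+1}$. By (E1),
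$$\operatorname{wt}(z^j)\le d\,\langle1_{U_{j+1}},\mathsf A1_{U_j}\rangle\le\tfrac38d\,s_js_{j+1}\qquad(0\le j<t).$$
Summing (1) over $U_j$ gives $ds_j^2\le\operatorname{wt}(z^{j-1})+\operatorname{wt}(z^j)$ for $j\ge1$. Also $ds_0^2=\operatorname{wt}(z^0)$. With $s_{-1}=0$, it follows that
$$s_j^2\le\tfrac38s_j(s_{j-1}+s_{j+1})\qquad(0\le j<t).$$
If $s_j>0$ and $s_{j-1}\le s_j/2$, this forces $s_{j+1}\ge2s_j$. Since $s_0\ge1$, induction gives $s_t\ge2^t\ge m$, a contradiction.

So $z(x)$ is nonzero at more than $m/4$ nodes whenever $x\ne0$. Each linear map $x\mapsto(z_u(x))_{u\in U}$ with $|U|\ge3m/4$ is therefore injective. There are finitely many such maps, so one constant $C_0$ serves them all. ∎

### A.3 Recovery at most nodes

Fix a compact invariant set $K\subset\mathbb R^S$ and a map $r\in C_G(K,\mathbb R^S)$.

**Definition A.5 (Sketch).** A *sketch of size $k$* consists of a continuous equivariant map $\zeta:K\to(\mathbb R^k)^S$ and continuous decoders $\operatorname{dec}_v:\mathbb R^k\to\mathbb R^S$ with $\operatorname{dec}_{gv}=g\circ\operatorname{dec}_v$. The *estimate* of node $v$ is
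$$e_v(x)=\operatorname{dec}_v(\zeta_v(x))\in\mathbb R^S.$$
The node is *$\eta$-wrong at $x$* if $\|e_v(x)-r(x)\|>\eta$.

A circuit stores only $\zeta$. Estimates occur only inside the formulas that define its gates.

**Lemma A.6 (Most nodes recover the target).** Let $M=128(t+1)\ell+1$. For every $\eta>0$ there is a sketch of size $M$, computed in $2t$ steps with at most $M$ numbers per node, such that at most $m/4$ nodes are $\eta$-wrong at each $x\in K$.

*Proof.* Choose $\delta>0$ so that $\|r(x)-r(x')\|\le\eta$ whenever $x,x'\in K$ and $\|x-x'\|\le2C_0\delta$. Compute the code $z$ of Lemma A.4. Put $\tilde z_{u,i}=\lambda+z_{u,i}/\delta$, where the constant $\lambda$ and an integer $B\ge2$ are chosen so that all these numbers lie in $[0,B-1]$ on $K$.

*Rounding.* For $a\in[k]$, define a continuous function $\rho^k_a:\mathbb R\to\mathbb R$ as follows. On $[j,j+1]$, with $j\in\mathbb Z$, it equals $j$ up to $j+(a-1)/k$, equals $j+1$ from $j+a/k$ onward, and is affine in between. It fixes the integers and maps each $[j,j+1]$ into itself. Moreover,
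$$\text{for each }y\in\mathbb R,\text{ at most one }a\in[k]\text{ has }\rho^k_a(y)\notin\mathbb Z.\tag{2}$$

*Construction.* Put $B_0=B^\ell$ and $B_{j+1}=B_j^d$. For $v\in S$, $a\in[M]$ and $0\le j<t$, define
$$y^0_{v,a}=\sum_{i=1}^{\ell}B^{i-1}\rho^M_a(\tilde z_{v,i}),\qquad y^{j+1}_{v,a}=\sum_{i=1}^dB_j^{i-1}\rho^d_i\big(y^j_{\pi_iv,a}\big).\tag{3}$$
By induction, $y^j_{v,a}\in[0,B_j-1]$ on $K$. Set $\zeta_v=(y^t_{v,a})_{a\in[M]}$. This takes $t$ further steps.

Call the triple $(j,v,a)$ a *cell*. It is *clean at $x$* if all the rounded terms in its sum (3) are integers. A clean cell has an integer value, whose digits in the relevant base are those rounded terms.

*Few cells are unclean.* Fix $x$. By (2), each of the $m\ell$ numbers $\tilde z_{v,i}$ makes at most one cell of level $0$ unclean.

An unclean cell of level $j+1$ receives a noninteger rounded term from a cell $(j,u,a)$. That cell has a noninteger value, so it is unclean. By (2), it produces a noninteger rounded term for at most one index $i$, and hence for at most one cell $(j+1,\pi_i^{-1}u,a)$. The number of unclean cells therefore never increases from one level to the next. It is at most $m\ell$ at every level.

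*Reliable pairs.* From $(t,v,a)$, descend at random: put $v_t=v$ and $v_{j-1}=\pi_{i_j}v_j$, with independent uniform $i_j\in[d]$. Call $(v,a)$ *reliable at $x$* if, with probability at least $15/16$, all the cells $(j,v_j,a)$ for $0\le j\le t$ are clean at $x$.

If $(v,a)$ is uniform, each $(v_j,a)$ is uniform. So the average probability of meeting an unclean cell is at most $(t+1)\ell/M<1/128$. By Markov's inequality, at most $mM/8$ pairs are unreliable. Hence
$$\text{for all but at most }m/4\text{ nodes }v,\text{ more than half of the pairs }(v,a)\text{ are reliable at }x.\tag{4}$$

*A reliable value locates the input.* Suppose that $(v,a)$ is reliable at both $x$ and $x'$, and that $y^t_{v,a}(x)=y^t_{v,a}(x')$. Consider a descending path that is clean at both inputs.

If a cell on this path has the same value at $x$ and $x'$, then its digits agree. The next cell has an integer value, which rounding does not change, so that value equals the corresponding digit. Thus the next cell also has the same value at both inputs. At the endpoint $u=v_0$ we obtain $\rho^M_a(\tilde z_{u,i}(x))=\rho^M_a(\tilde z_{u,i}(x'))$ for all $i$. Rounding moves a number by at most $1$, so
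$$\|z_u(x)-z_u(x')\|\le2\delta.$$

Let $U$ be the set of endpoints of such paths. The other paths have total probability at most $1/8$. By (E3), each node is the endpoint with probability at least $1/(2m)$. Therefore $|S\setminus U|\le m/4$. Lemma A.4 gives $\|x-x'\|\le2C_0\delta$, and so $\|r(x)-r(x')\|\le\eta$.

*Decoding.* Let $v$ be an orbit representative and let $a\in[M]$. On the inputs at which $(v,a)$ is reliable, $y^t_{v,a}$ takes finitely many values, all integers. For each value choose one such input $x'$, and let $\operatorname{dec}_{v,a}$ send the value to $r(x')$. Extend this to a continuous map $\mathbb R\to\mathbb R^S$, and set $\operatorname{dec}_{gv,a}=g\circ\operatorname{dec}_{v,a}$.

The construction is equivariant, so $(gv,a)$ is reliable at $gx$ exactly when $(v,a)$ is reliable at $x$. Every pair that is reliable at $x$ thus decodes to within $\eta$ of $r(x)$. Let $\operatorname{dec}_v$ return the median of the $M$ decoded vectors, and apply (4). ∎

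### A.4 Removing the remaining errors

For $y\in\mathbb R^S$, put $k_\eta(y)=|\{u:|y_u|>\eta\}|$. Let $\Lambda=60m+5$.

**Lemma A.7 (Restoration).** Given a sketch and $\eta>0$, one further step produces a sketch of size $15$ with the following property. For each $x\in K$, if the old sketch has $N\le m/4$ nodes that are $\eta$-wrong at $x$, then the new sketch has at most
$$\frac N4+\frac{k_\eta(r(x))}8$$
nodes that are $\Lambda\eta$-wrong at $x$.

*Proof.* Choose labels $\chi(v,a,u)\in[15m]$, for $v,u\in S$ and $a\in[15]$, with two properties:

- for each $u$, the map $(v,a)\mapsto\chi(v,a,u)$ is a bijection;
- $\chi(gv,a,gu)=\chi(v,a,u)$ for all $g$.

Since the action is free, we may choose the bijection for one $u$ in each orbit and extend. For $j\in[15m]$ put
$$Z_j=4\eta\,\big(j+(15m+1)\mathbb Z\big).$$
These are disjoint subsets of $4\eta\mathbb Z\setminus\{0\}$. Define
$$Q_{v,a}=\Big\{y\in\mathbb R^S:\ \|y\|\le\eta+\sup_K\|r\|,\quad\operatorname{dist}(y_u,Z_{\chi(v,a,u)})\ge\eta\ \text{ for all }u\Big\}.$$
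This set is a finite union of disjoint compact boxes, each of diameter at most $4(15m+1)\eta=(\Lambda-1)\eta$. Also $Q_{gv,a}=gQ_{v,a}$.

For an orbit representative $v$, number the boxes of $Q_{v,a}$. By the Tietze theorem there is a continuous map $\operatorname{enc}_{v,a}:\mathbb R^S\to\mathbb R$ equal to $j$ on the $j$th box. Choose a continuous map $\operatorname{dec}'_{v,a}:\mathbb R\to\mathbb R^S$ that sends $j$ into the $j$th box. Put
$$\operatorname{enc}_{gv,a}=\operatorname{enc}_{v,a}\circ g^{-1},\qquad\operatorname{dec}'_{gv,a}=g\circ\operatorname{dec}'_{v,a}.$$
Then, for every node $v$,
$$\|\operatorname{dec}'_{v,a}(\operatorname{enc}_{v,a}(y))-y\|\le(\Lambda-1)\eta\qquad(y\in Q_{v,a}).\tag{5}$$

Let $\tilde e_v$ be the median of the old estimates $e_{\pi_1v},\dots,e_{\pi_dv}$. Node $v$ now stores the $15$ numbers $\operatorname{enc}_{v,a}(\tilde e_v)$. Its new decoder applies $\operatorname{dec}'_{v,a}$ to the $a$th number and takes the median over $a$. The update is the same function of the stored numbers at $v$ and at $gv$, because $g$ commutes with the $\pi_i$ and with medians. So the update is a step.

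Fix $x$, and write $y=r(x)$ and $k=k_\eta(y)$. By (E2), all but at most $N/4$ nodes satisfy $\|\tilde e_v-y\|\le\eta$.

Say that $u$ *blocks* $(v,a)$ if $\operatorname{dist}(y_u,Z_{\chi(v,a,u)})<2\eta$. At most one point of $4\eta\mathbb Z$ is at distance less than $2\eta$ from $y_u$, and that point is $0$ if $|y_u|\le\eta$. So each $u$ blocks at most one pair, and blocks none if $|y_u|\le\eta$. At most $k$ pairs are blocked, and at most $k/8$ nodes have eight or more blocked pairs.

Consider a node $v$ outside these two exceptional sets. For at least eight indices $a$, the pair $(v,a)$ is unblocked, and then $\tilde e_v\in Q_{v,a}$. By (5), those decoded vectors lie within $\Lambda\eta$ of $y$. So does the median of all fifteen. ∎

*Proof of Theorem A.2.* Given $r\in C_G(K,\mathbb R^S)$ and $\eta>0$, apply Lemma A.6. Then apply Lemma A.7 $t$ times, with tolerances $\eta,\Lambda\eta,\dots,\Lambda^{t-1}\eta$.

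Fix $x\in K$ and put $k=k_\eta(r(x))\le m$. Let $N_j$ be the number of $\Lambda^j\eta$-wrong nodes after $j$ restorations. Then $N_0\le m/4$. Since $k_{\Lambda^j\eta}(r(x))\le k$, induction gives
$$N_{j+1}\le\frac{N_j}4+\frac k8\le\frac m4.$$
Hence $N_t\le4^{-t}m/4+k/6\le1/4+k/6$. As $N_t$ and $k$ are nonnegative integers, $N_t\le k/2$.

Let node $v$ output the $v$th coordinate of its final estimate. This is a gate, since $\operatorname{dec}_{gv}=g\circ\operatorname{dec}_v$. We obtain a circuit $\hat r$ with $3t$ rounds and $(d+1)M$ channels such that
$$k_{\Lambda^t\eta}\big(r(x)-\hat r(x)\big)\le\tfrac12\,k_\eta\big(r(x)\big)\qquad(x\in K).\tag{6}$$

Now let $f\in C_G(K,\mathbb R^S)$ and $\varepsilon>0$. Put $\eta_j=\varepsilon\Lambda^{t(j-t-1)}$ and $r_0=f$. For $j=0,\dots,t$, construct $\hat r_j$ from $(r_j,\eta_j)$ and set $r_{j+1}=r_j-\hat r_j$. Each $r_j$ is continuous and equivariant, so the recursion is valid. By (6),
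$$k_\varepsilon\big(r_{t+1}(x)\big)\le2^{-t-1}m<1\qquad(x\in K).$$
Thus $\|f-\sum_j\hat r_j\|\le\varepsilon$ on $K$.

Although the circuits $\hat r_j$ were chosen in sequence, each takes only $x$ as input. We can run them in parallel and add their outputs in a final gate. This uses $3t$ rounds and $(t+1)(d+1)M=O(\log^5m)$ channels. The wiring does not depend on $K$, $f$ or $\varepsilon$. ∎

## Appendix B. Proofs

### B.1 Proofs for Section 3

*Proof of Lemma 3.1.* Consider a pointwise map and an orbit representative $q$. The map $\psi_q$ is continuous and $G_q$-equivariant. MLPs with a continuous nonpolynomial activation approximate it uniformly on any compact $G_q$-invariant set (Leshno et al., 1993). Averaging over $G_q$ fixes $\psi_q$ and does not increase the error in an invariant norm, as in Maruyama (2026, Lemma 3.2).

Transporting along orbits shows that each pointwise map is a locally uniform limit of Reynolds layers. Composition of continuous maps between finite-dimensional spaces preserves locally uniform convergence. ∎

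*Proof of Lemma 3.2.* We use the max-flow min-cut theorem for uniform demands and vertex capacities (Leighton and Rao, 1999; Feige, Hajiaghayi and Lee, 2008), in the following form. For a connected graph on $n$ vertices, put
$$\alpha=\min\frac{|Z|}{|A\cup Z|\,|B\cup Z|}.$$
The minimum is over partitions $A\sqcup Z\sqcup B$ of the vertices with $Z\ne\emptyset$ and no edge between $A$ and $B$, where $A$ and $B$ may be empty. Then one can simultaneously send $\Omega(\alpha/\log n)$ units of flow between every pair of vertices, with at most one unit meeting each vertex.

In such a partition with $|A|\le|B|$, we have $|Z|\ge h|A|$. Since $h\le2$, this gives $|A\cup Z|\le3|Z|/h$. Hence $\alpha\ge h/(3n)$. Normalizing the flows gives random paths $\gamma_{pq}$ from $p$ to $q$ with
$$\sum_{p,q}\Pr[v\in\gamma_{pq}]\le nH_0\quad(v\in P),\qquad H_0=O(h^{-1}\log n).\tag{7}$$
Below, a walk is allowed to stay in place.

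*Short walks within a large set.* Call a path *long* if it has more than $8H_0$ vertices. Summing (7) over $v$ shows that $\gamma_{pq}$, for uniform $p$ and $q$, is long with probability at most $1/8$. Let $U$ be the set of $u$ for which $\gamma_{uq}$, with uniform $q$, is long with probability at most $1/4$. Then $|U|\ge n/2$.

To join $u,u'\in U$, choose a uniform $q$ and follow $\gamma_{uq}$ and then the reverse of $\gamma_{u'q}$. Condition on neither path being long, an event of probability at least $1/2$. Suppose a list of pairs in $U\times U$ contains each site at most $2k$ times in each position. By (7), the resulting walks visit any given site at most $8kH_0$ times in expectation.

*Reaching the large set.* Put $A=P\setminus U$, so that $|A|\le|U|$. Form the digraph on $P\times\{0,\dots,T\}$ with an arc $(p,\tau)\to(q,\tau+1)$ whenever $(q,p)\in R$. We claim that, for some $T=O(h^{-1}\log n)$, it has $|A|$ vertex-disjoint paths from $A\times\{0\}$ to $U\times\{T\}$.

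Otherwise Menger's theorem gives a separating set $Z$ with $|Z|<|A|$. Write $Z_\tau$ for its slice at time $\tau$. After deleting $Z$, let $A_\tau$ be the set of sites reachable at time $\tau$ from $A\times\{0\}$. Let $A'_\tau$ be the set of sites at time $\tau$ from which $U\times\{T\}$ is reachable. Put
$$a_\tau=|A_\tau|-\sum_{s>\tau}|Z_s|,\qquad a'_\tau=|A'_\tau|-\sum_{s<\tau}|Z_s|.$$
Then $a_0\ge1$ and $a'_T\ge1$. The identity $A_{\tau+1}=(A_\tau\cup\partial A_\tau)\setminus Z_{\tau+1}$ and its reverse-time counterpart give
$$a_{\tau+1}\ge a_\tau+|\partial A_\tau|,\qquad a'_{\tau-1}\ge a'_\tau+|\partial A'_\tau|.$$
The sets $A_\tau$ and $A'_\tau$ are disjoint, so one of them has at most $n/2$ elements. For each $0<\tau<T$, therefore, $a_{\tau+1}\ge(1+h)a_\tau$ or $a'_{\tau-1}\ge(1+h)a'_\tau$. It follows that
$$(1+h)^{T-1}\le a_Ta'_0\le n^2.$$
This fails for a suitable $T=O(h^{-1}\log n)$, which proves the claim.

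Give each site of $U$ the trivial walk. Every site now has a walk of at most $T$ steps into $U$. At most two of these walks end at any site, and together they visit any site at most $T+2$ times.

*Walks between arbitrary sites.* Concatenating the two constructions gives a random walk $\beta(p,p')$ from any site $p$ to any site $p'$. For some integer $H=O(h^{-1}\log n)$, these walks have two properties:

- each has at most $H$ steps;
- for any list of pairs containing each site at most $k$ times in each position, the expected total number of visits to any given site is at most $kH$.

Replace $\beta(p,p')$ by $g^{-1}\beta(gp,gp')$ with uniform $g\in G$. Both properties persist, and now $g\beta(p,p')$ has the same law as $\beta(gp,gp')$.

*Scheduling.* Call the elements of $\Omega$ *packets*. For one packet $\omega$ in each orbit, independently draw a walk $\beta(\varpi(\omega),\varpi'(\omega))$ and a uniform delay in $\{0,\dots,H-1\}$. The packet waits for this delay, follows its walk, and then rests. Give $g\omega$ the translated walk and the same delay. This is well defined because the action on $\Omega$ is free. We obtain placements at times $0,\dots,2H$, each following the previous one.

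At most $2k$ packets are waiting or resting at any site. The expected number of packets that are at $p$ at time $\tau$ in the course of their walks is at most $kH/H=k$. This number equals $|G_p|\xi$, where $\xi$ counts the representative packets that are in transit in the orbit $Gp$ at time $\tau$. So $\xi$ is a sum of independent indicators with mean at most $k/|G_p|$.

The Chernoff bound gives $\Pr[\xi\ge y]\le2^{-y}$ for $y\ge6\,\mathbb E\xi$ (Mitzenmacher and Upfal, 2005, Theorem 4.4). Take $y=6k/|G_p|+\log(4nH)$. A union bound over the at most $3nH$ pairs $(p,\tau)$ shows that, for some outcome, every load is at most $8k+\kappa\log(4nH)$. Finally, $\log(4nH)=O(\log n)$ because $h\ge2/n$. ∎

*Proof of Theorem 3.3(i).* Approximate the target by a polynomial map $\Psi$, and replace $\Psi$ by $|G|^{-1}\sum_gg\Psi(g^{-1}x)$. This does not increase the error in an invariant norm. The result is a finite sum of maps
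$$F(x)=\sum_{g\in G}\Big(\prod_{j=1}^k\varphi_j\big((g^{-1}x)_{p_j}\big)\Big)\,gy,$$
where $y\in W_q$ for some $q$ and each $\varphi_j$ is an affine function on $V_{p_j}$. By strong connectivity, we may insert constant factors $1$ so that $p_k=q$ and $(p_j,p_{j-1})\in R$ for all $j$, where $p_0=p_1$.

Let $G$ act on itself by left multiplication. Let $E^j$ be the bundle $\mathbb R^G$ with the placement $g\mapsto gp_j$, and write $\mathbf e_g$ for its basis vectors. The identity $I_j:E^{j-1}\to E^j$ is an $R$-local layer. Define linear maps $\Phi_j(x):E^j\to E^j$ and $\Theta:E^k\to Y$ by
$$\Phi_j(x)\mathbf e_g=\varphi_j\big((g^{-1}x)_{p_j}\big)\,\mathbf e_g,\qquad\Theta\mathbf e_g=gy.$$
The multiplier of $\mathbf e_g$ depends only on the input at $gp_j$, which is the site carrying $\mathbf e_g$. Moreover $\Phi_j(g'x)g'=g'\Phi_j(x)$ for all $g'\in G$. So $(x,z)\mapsto\Phi_j(x)z$ is a pointwise map. The map $\Theta$ is also pointwise, and so is the constant map with value $\mathbf 1=\sum_g\mathbf e_g\in E^0$. We have
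$$F(x)=\Theta\,\Phi_k(x)\,I_k\cdots\Phi_1(x)\,I_1\,\mathbf 1.\tag{8}$$

Decompose the fiber of $E^j$ at $p_j$ into irreducible real representations of $G_{p_j}$, and translate the summands along the orbit of $p_j$. This splits $E^j$ into subbundles whose fibers are irreducible or zero. Their fibers at any site $p$ have dimension at most $b_p$. The projections onto these subbundles are equivariant, act site by site, and sum to the identity.

Insert this sum of projections between every two consecutive factors of (8). For fixed $x$ all the operators are linear, so the product expands into a finite sum. In each term, every intermediate vector lies in one of the subbundles.

Evaluate these terms one after another, using three registers. The first holds $x\in X$. The second holds a running sum in $Y$. The third holds the current intermediate vector. Each update is a pointwise map or an $R$-local affine layer, and the state at $p$ has dimension at most $\dim V_p+\dim W_p+b_p$. At the end, output the second register. Lemma 3.1 completes the proof. ∎

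*Proof of Theorem 3.3(ii).* Let $k=2^e\ge4$. Let $P=\mathbb F_k^2$, regarded as an antichain, and let $G=\mathbb F_k^2\rtimes\mathrm{SL}_2(\mathbb F_k)$ act by affine maps. Take $X=Y=\mathbb R^P$ with the permutation action. The action on $P$ is $2$-transitive, and its stabilizers are isomorphic to $\mathrm{SL}_2(\mathbb F_k)$.

The irreducible complex characters of this stabilizer have degrees $1$, $k$, $k+1$ and $k-1$. These occur $1$, $1$, $(k-2)/2$ and $k/2$ times respectively (Dornhoff, 1971, §38). The degrees sum to $k^2$. The solutions of $g^2=1$ are the $k^2$ elements of trace zero. By the Frobenius–Schur count of these solutions, every irreducible representation is real. Hence $b_q=k+1=b$, and every real representation of dimension less than $k-1=b-2$ is trivial.

In a network of width less than $b-2$, each stabilizer therefore acts trivially on its fiber. Every bundle is then isomorphic to $(\mathbb R^j)^P$ for some $j$, with $G$ only permuting sites. A pointwise map applies the same function at all sites. By $2$-transitivity, an affine layer has the form
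$$z_q\mapsto A_1z_q+A_2\sum_pz_p+a.$$
So the network commutes with every permutation of $P$.

Choose a permutation $\pi\notin G$, for example one that does not preserve collinearity. Choose $x^*\in[0,1]^P$ with distinct coordinates, and put $f(x)_q=\operatorname{dist}(x,Gx^*)$ for all $q$. This map is continuous and $G$-equivariant. It vanishes at $x^*$, while all its coordinates at $\pi x^*$ equal some $\delta>0$. The outputs of the network at these two points have equal maximum norm. Its error is therefore at least $\delta/2$. ∎

*Proof of Theorem 3.4(i).* Let $\mathcal Q$ be a set of orbit representatives in $P$. Put $S=G\times\mathcal Q\times[\nu]$, with $G$ acting on the first factor by left multiplication. This action is free. The placement $\varpi(g,q,i)=gq$ has load $\kappa$, and $n\le|S|\le\kappa n$.

For $q\in\mathcal Q$, choose a basis $(v_{q,i})_i$ of $V_q$. Define linear maps $\iota_X:X\to\mathbb R^S$ and $\jmath_X:\mathbb R^S\to X$ by
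$$(\iota_Xx)_{(g,q,i)}=\text{the $i$th coordinate of }(g^{-1}x)_q,\qquad\jmath_X\mathbf e_{(g,q,i)}=\frac{g\,v_{q,i}}{|G_q|}.$$
Both right-hand sides are taken to be zero when $i>\dim V_q$. These maps are equivariant, act site by site, and satisfy $\jmath_X\iota_X=\mathrm{id}$. Define $\iota_Y$ and $\jmath_Y$ in the same way.

Let $f\in C_G(K,Y)$. By Theorem A.2, the map $\iota_Yf\jmath_X$ can be approximated on $\iota_XK$ by a circuit $F$ with fixed wiring, $c=O(\log^5(\kappa n))$ channels, and at most $3\lceil\log(\kappa n)\rceil$ rounds. Then $\jmath_YF\iota_X$ approximates $f$ on $K$.

Store the channels of node $v$ at the site $\varpi(v)$. Each gate becomes a pointwise map. In a round with shuffles $\theta_1,\dots,\theta_c$, regard $(v,i)\in S\times[c]$ as a packet that carries $z_{\theta_iv,i}$ from $\varpi(\theta_iv)$ to $\varpi(v)$. The origins and the destinations are two placements of the free $G$-set $S\times[c]$, each of load at most $\kappa c$. Relabeling coordinates within a site does not add to the depth.

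By Lemma 3.2, the round is realized exactly by $O(h^{-1}\log n)$ local affine layers of width $O(\kappa c+\kappa\log n)$. If $R=P\times P$, one layer suffices. These layers depend on the wiring but not on the gates. Multiplying by the number of rounds and applying Lemma 3.1 gives the result. ∎

*Proof of Theorem 3.4(ii).* The hypotheses imply that $G$ acts faithfully on $X$. The fixed spaces of the nonidentity elements are thus proper subspaces, and some $x^*\in X$ has trivial stabilizer. Give $Y$ the maximum of norms on its fibers.

Let $A,B\subset P$ be disjoint and nonempty, and put $\mu=\min(|A|,|B|)$. Choose linear injections
$$I:\mathbb R^\mu\to\bigoplus_{p\in A}V_p,\qquad J:\mathbb R^\mu\to\bigoplus_{q\in B}W_q.$$
Scale $I$ so that the $G$-translates of $\Sigma=x^*+I(\mathbb S^{\mu-1})$ are disjoint. On $K=G\Sigma$, the formula
$$f\big(g(x^*+I\theta)\big)=gJ\theta$$
defines a continuous equivariant map. Suppose that, for some unit vector $\theta$, a network has the same outputs on $B$ at $x^*+I\theta$ and at $x^*-I\theta$. Then its error is at least $\min_\theta\|J\theta\|>0$, a number that does not depend on the network.

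Every network of depth zero has such a coincidence. So a universal pair has $L\ge1$, and hence $wL\ge1$.

Now let $A$ attain the minimum defining $h$. Put $Z=\partial A$ and $B=P\setminus(A\cup Z)$. Since $|A|\le n/2$, we have $\mu=\min(|A|,|B|)\ge|A|-|Z|$. We claim that $wL|Z|\ge\mu$. This is clear if $B$ is empty, so assume it is not.

Take a network of width at most $w$ and depth at most $L$. On input $x^*+I\theta$, record the states at the sites of $Z$ just before each layer that passes information between sites. This record is a continuous function of $\theta$ with at most $wL|Z|$ coordinates. The inputs on $B$ do not depend on $\theta$, and sites in $B$ read only from $B\cup Z$. By induction over the layers, the record determines all states on $B$.

If $wL|Z|<\mu$, the Borsuk–Ulam theorem gives a point $\theta$ with the same record as $-\theta$. The outputs on $B$ then coincide. As this holds for every such network, $(w,L)$ is not universal. This proves the claim.

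It follows that $wL\ge|A|/|Z|-1=1/h-1$. Adding the inequality $wL\ge1$ gives $2wL\ge1/h$. ∎

*Proof of Corollary 3.5.* The lower bound is Theorem 3.4(ii). For the upper bound, multiply the width and depth in Theorem 3.4(i). ∎

### B.2 Proofs for Section 4

*Proof of Corollary 4.1.* We use a standard expansion bound; compare Babai and Szegedy (1992). Join each ordered pair of vertices by a uniformly random shortest path. By vertex-transitivity, each vertex lies on at most $n(D+1)$ of these paths in expectation.

If $|A|\le n/2$, at least $|A|n/2$ of the paths start in $A$ and end outside it. Each of them meets $\partial A$. Hence $h\ge1/(2(D+1))$, and Theorem 3.4(i) applies. ∎

*Proof of Corollary 4.2.* An automorphism that fixes the three vertices of a triangle also fixes the vertices of each adjacent triangle. By connectedness it is the identity.

Consequently, a vertex stabilizer embeds in the dihedral group of the link of that vertex. An edge stabilizer embeds in $C_2\times C_2$, through its action on the two endpoints and the two adjacent triangles. A triangle stabilizer embeds in $S_3$. All stabilizers are therefore cyclic or dihedral, and so $b_q\le2$ for every cell $q$. The Hasse graph is connected, so Theorem 3.3(i) applies with $R=R_{\mathrm{cov}}$. ∎
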